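\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}

\title{Finite Histories under External Influence:\\ A Short Proof by Optimism about the Past}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider Markov decision processes driven by an external event process whose influence fades with time. Ayyagari, Eega and Dukkipati proved that such a process has an optimal policy, and that a policy seeing only a finite window of events can come within $\epsilon$ of it. We give a simpler proof. Our policy acts as the optimal policy would if the forgotten events had been the most favorable ones possible. Its analysis is a single chain of two inequalities, with no truncated model and no simulation lemma. The resulting error bound is half the original one, and its constant is the best possible. The same argument gives a short proof of a stronger form of their policy improvement theorem.
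\end{abstract}

\section{Introduction}

In a Markov Decision Process (MDP), the current state contains everything that an agent needs in order to act well. This fails when outside events, such as market shocks or rain on a road, continue to affect the dynamics after they occur. The agent can restore the Markov property by recording every event, but its state is then infinite-dimensional. It is natural to ask how much of this record can be discarded.

The main structural theorem of \citet[Theorem 2]{AED} answers this question. Let $\eta_T$ be the total influence, measured in total variation, of all events more than $T$ steps old. They show that some policy that ignores these events loses at most $2\eta_T/(1-\gamma)^2$, where $\gamma$ is the discount factor. Their proof builds a second MDP in which old events have no effect, solves it, bounds the difference between the two MDPs under every policy, and applies that bound twice. The shortest earlier arguments we know also solve an approximate model and make two comparisons with it (Section~\ref{sec:related}).

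In this paper, we stay in the original MDP. Among all histories that agree with the observed window, we pick the one of highest value and copy the action taken there. That highest value is a function of the window alone, and it dominates the optimal value by definition. One comparison therefore needs no proof, and the other is an estimate for a single transition.

\medskip\noindent
\textbf{Contributions.}\\
\textbf{(1)} We prove both parts of Theorem 2 of \citet{AED} under its original hypotheses, with the constant $2$ replaced by the optimal constant $1$. Beyond elementary facts, we quote only two classical measurable selection theorems.\\
\textbf{(2)} From the same lemma, we derive their policy improvement guarantee (their Theorem 7), with the constant $4(2-\gamma)$ replaced by $2$, and its extension to rewards that depend on the events.

Their sample complexity bounds for least-squares methods are separate results, which we do not treat.

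\section{Preliminaries and Notation}
\label{sec:prelim}

Consider an MDP on a Borel space with states $z$, actions $a\in\A$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put
\[
h=\frac1{1-\gamma},\qquad\text{so that}\qquad 1+\gamma h=h.
\]
Policies may be randomized and history-dependent. As in \citet{BS}, they are universally measurable; Appendix~\ref{app:borel} treats the case in which only Borel policies are admitted. The value of a policy is $V^\pi(z)=\E^\pi_z\sum_{n\ge0}\gamma^n r_n\in[0,h]$, and $V^*=\sup_\pi V^\pi$. For a bounded, universally measurable $u$, write
\[
q_u(z,a)=\E\big[r_0+\gamma u(z_1)\mid z_0=z,\ a_0=a\big],\qquad \T u(z)=\sup_{a\in\A}q_u(z,a).
\]
If $\sigma$ is a deterministic stationary Borel policy, then $V^\sigma$ is Borel and $V^\sigma(z)=q_{V^\sigma}(z,\sigma(z))$. For every policy $\pi$,
\begin{equation}
V^\pi(z)-u(z)=\E^\pi_z\sum_{n\ge0}\gamma^n\big(q_u(z_n,a_n)-u(z_n)\big).
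\label{eq:tel}
\end{equation}
Indeed, $q_u(z_n,a_n)$ can be replaced by $r_n+\gamma u(z_{n+1})$ under the expectation, and the terms in $u$ then telescope.

The following two facts serve only to make pointwise choices measurable. Let $W,Y$ be nonempty Borel spaces and let $f:W\times Y\to\R$ be bounded and Borel.

\medskip\noindent
\textbf{(S1)} If $Y$ is compact metric and every $f(w,\cdot)$ is upper semicontinuous, then there is a Borel $\varphi:W\to Y$ with $f(w,\varphi(w))=\max_y f(w,y)$ for all $w$ \citep{BP,HPV}.

\noindent
\textbf{(S2)} For every $\theta>0$, there is a universally measurable $\varphi:W\to Y$ with $f(w,\varphi(w))\ge\sup_y f(w,y)-\theta$ for all $w$ \citep[Proposition 7.50]{BS}.

\section{MDP Driven by External Events}
\label{sec:model}

We recall the model of \citet{AED}. The state space $\cS$, action space $\A$ and space of event marks $\X$ are closed subsets of Euclidean spaces. A history is a sequence $x=(x_0,x_1,\dots)$, where $x_t\in\X$ is the mark of age $t$. The augmented MDP $\M_X$ has states $z=(s,x)$. Under action $a$, the outcome
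\[
(s',x')\sim P_{z,a}:=Q_x(\cdot\mid s,a)\otimes Q^X_x
\]
is drawn from $\cS\times\X$, where $Q$ and $Q^X$ are Borel kernels. The agent receives $r(s,a,s')$ and moves to $z'=(s',x',x_0,x_1,\dots)$. The assumptions on the events are as follows.

\medskip\noindent
\textbf{(A1)} The mark $0\in\X$ stands for the absence of an event.

\noindent
\textbf{(A2)} If $x$ and $\tilde x$ differ only at age $t$, then $\TV\big(Q_x(\cdot\mid s,a),Q_{\tilde x}(\cdot\mid s,a)\big)\le M_t$ for all $s,a$, where $\sum_tM_t<\infty$.

\noindent
\textbf{(A3)} For such $x$ and $\tilde x$, also $\TV(Q^X_x,Q^X_{\tilde x})\le N_t$, where $\sum_tN_t<\infty$.

\medskip\noindent
Here $\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. Of their regularity conditions (B1--B5), we need only the following consequences.

\medskip\noindent
\textbf{(B)} The reward $r$ is Borel with values in $[0,1]$, and $\A$ is compact. As functions of $a$, the integral $\int r(s,a,s')\,Q_x(ds'\mid s,a)$ is upper semicontinuous, and $\int g(s')\,Q_x(ds'\mid s,a)$ is continuous for every bounded Borel $g$.

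\medskip\noindent
The bound on $r$ is (B1) for point masses, compactness is (B3) at level $0$, and the last two properties come from (B2) and (B5).

Observed histories contain finitely many events. At a history with infinitely many, the kernels are understood as the limits of the kernels at its truncations $(x_{0:n},0,0,\dots)$. This convention is implicit in the truncation estimate of \citet[Appendix C]{AED}. By (A2) and (A3), the limits exist in total variation, uniformly in $(s,a)$, so they inherit measurability and (B).

Fix $T$. The \emph{window} of $z$ is $w=(s,x_{0:T})$ and its \emph{tail} is $y=x_{T+1:\infty}$, so that $z=(w,y)$. We write $z\sim\tilde z$ if the two states have the same window. A \emph{window function} is a function of $w$ alone, and a \emph{window policy} is a window function with values in $\A$. Put
\[
\eta=\eta_T=\sum_{t>T}(M_t+N_t).
\]
Total variation is subadditive over products. Changing the marks one at a time therefore gives $\TV(P_{z,a},P_{\tilde z,a})\le\eta$ whenever $z\sim\tilde z$. It follows that every window function $u$ with values in $[0,h]$ satisfies
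\begin{equation}
|q_u(z,a)-q_u(\tilde z,a)|\le h\eta\qquad\text{for all } z\sim\tilde z,\ a\in\A.
\label{eq:step}
\end{equation}
This is because both terms integrate the same function $r(s,a,s')+\gamma u(s',x',x_{0:T-1})$ of the outcome, and its values lie in $[0,h]$.

\section{Existence of Almost-Optimal Finite-History Policies}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume \textup{(A1--A3)} and \textup{(B)}.
\begin{enumerate}
\item[(1)] $\M_X$ has a deterministic stationary Borel optimal policy $\pi^*$, and $V^*=\T V^*$.
\item[(2)] Let $\epsilon>0$. For every $T$ with $\eta_T<\epsilon(1-\gamma)^2$, and hence for all large $T$, there is a window policy $\pi^{(T)}$ with $V^{\pi^{(T)}}\ge V^*-\epsilon$ at every state.
\end{enumerate}
\end{theorem}

\citet{AED} require each of $\sum_{t>T}M_t$ and $\sum_{t>T}N_t$ to be less than $\epsilon(1-\gamma)^2/4$. This gives $2\eta_T<\epsilon(1-\gamma)^2$, so Theorem~\ref{thm:main} contains their theorem. The proof rests on the following lemma, which says that a policy can be imitated from the window alone.

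\begin{lemma}[Most favorable tail]
\label{lem:tail}
Let $\sigma$ be a deterministic stationary Borel policy and let $\theta>0$. There is a window function $\rho$, with $\rho(z)\sim z$ for all $z$, such that the window policy $\pi=\sigma\circ\rho$ satisfies
\[
V^\pi(z)\ \ge\ \sup_{\tilde z\sim z}V^\sigma(\tilde z)-h^2\eta-h\theta\qquad\text{for all }z.
\]
\end{lemma}

\begin{proof}
Apply (S2) to $V^\sigma(w,y)$ and put $\rho(w,y)=(w,\varphi(w))$. Then $u=V^\sigma\circ\rho$ is a window function with values in $[0,h]$, and $u(z)\ge\sup_{\tilde z\sim z}V^\sigma(\tilde z)-\theta$. In particular, $V^\sigma\le u+\theta$. Using this and then \eqref{eq:step},
\[
u(z)=q_{V^\sigma}\big(\rho(z),\pi(z)\big)\ \le\ q_u\big(\rho(z),\pi(z)\big)+\gamma\theta\ \le\ q_u\big(z,\pi(z)\big)+h\eta+\gamma\theta .
\]
By \eqref{eq:tel}, $V^\pi\ge u-h^2\eta-\gamma h\theta$. The claim follows since $1+\gamma h=h$.
\end{proof}

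\paragraph{Proof of Theorem~\ref{thm:main}}
Part (1) is the usual contraction argument. For bounded Borel $v$,
\[
q_v(z,a)=\int\big[r(s,a,s')+\gamma g(s')\big]\,Q_x(ds'\mid s,a),\qquad g(s')=\int v(s',x',x)\,Q^X_x(dx').
\]
The function $q_v$ is Borel, and it is upper semicontinuous in $a$ by (B). By (S1), it has a Borel maximizer, so $\T v$ is Borel. Thus $\T$ is a $\gamma$-contraction of the bounded Borel functions in the supremum norm. Let $v$ be its fixed point and $\pi^*$ a Borel maximizer of $q_v$. With $u=v$, every summand in \eqref{eq:tel} is nonpositive, and every summand vanishes under $\pi^*$. Hence $V^\pi\le v=V^{\pi^*}$ for all $\pi$.

For part (2), apply Lemma~\ref{lem:tail} with $\sigma=\pi^*$ and $\theta=(\epsilon-h^2\eta)/h>0$. \hfill$\blacksquare$

\medskip
Appendix~\ref{app:sharp} shows that the loss $h^2\eta$ cannot be replaced by $c\,h^2\eta$ for any $c<1$.

\section{Policy Iteration}
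\label{sec:pi}

Algorithm 1 of \citet{AED} starts from a Borel window policy $\pi_0$ and fills in the missing tail by sampling. Let $\mu_1$ and $\mu_2$ be arbitrary distributions of the tail, which may be Borel kernels given the window. One iteration consists of the following steps:
\begin{align*}
\text{Evaluation:}\quad &\hat V_k(w)=\int V^{\pi_k}(w,y)\,\mu_1(dy\mid w),\\
\text{Improvement:}\quad &\pi_{k+1}(w)\in\operatorname*{argmax}_{a\in\A}\hat q_k(w,a),\qquad \hat q_k(w,a)=\int q_{\hat V_k}\big((w,y),a\big)\,\mu_2(dy\mid w).
\end{align*}
By Fatou's lemma, $\hat q_k$ is upper semicontinuous in $a$. Borel maximizers therefore exist by (S1), and $\pi_{k+1}$ may be any of them.

\subsection{Analysis}

\begin{theorem}
\label{thm:pi}
Under the assumptions of Theorem~\ref{thm:main}, every iteration satisfies
\begin{equation}
V^{\pi_{k+1}}\ \ge\ \T V^{\pi_k}-2h^3\eta\ \ge\ V^{\pi_k}-2h^3\eta.
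\label{eq:pi}
\end{equation}
Consequently, at each state $z$,
\[
V^{\pi_{k+1}}(z)\ge V^{\pi_k}(z)\qquad\text{or}\qquad \big|\T V^{\pi_k}(z)-V^{\pi_k}(z)\big|<\frac{2\eta}{(1-\gamma)^3}.
\]
\end{theorem}

This contains Lemma 6 and Theorem 7 of \citet{AED}, which have $4$ and $4(2-\gamma)$, respectively, in place of $2$.

\paragraph{Proof of Theorem~\ref{thm:pi}}
Write $V=V^{\pi_k}$ and $b=\T V-V\ge0$. Apply Lemma~\ref{lem:tail} to $\sigma=\pi_k$. Since $\pi_k$ is already a window policy, $\sigma\circ\rho=\sigma$. Letting $\theta\to0$ gives $|V(z)-V(\tilde z)|\le h^2\eta$ for $z\sim\tilde z$, and hence $|\hat V_k-V|\le h^2\eta$. Together with \eqref{eq:step}, this yields
\[
|\hat q_k-q_V|\le|\hat q_k-q_{\hat V_k}|+|q_{\hat V_k}-q_V|\le h\eta+\gamma h^2\eta=h^2\eta .
\]
As $\pi_{k+1}$ maximizes $\hat q_k$, we get $q_V(z,\pi_{k+1}(z))\ge\T V(z)-2h^2\eta$. By \eqref{eq:tel},
\[
V^{\pi_{k+1}}(z)-V(z)\ \ge\ \E_z^{\pi_{k+1}}\sum_{n\ge0}\gamma^n\big(b(z_n)-2h^2\eta\big)\ \ge\ b(z)-2h^3\eta .
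\]
This is \eqref{eq:pi}. If the left side is negative, then $0\le b(z)<2h^3\eta$. \hfill$\blacksquare$

\section{Remarks on Rewards and on the Influence Assumptions}
\label{sec:remarks}

The number $\eta$ enters Sections~\ref{sec:main} and~\ref{sec:pi} only through \eqref{eq:step}. This has two consequences.

\paragraph{Rewards that depend on the events.}
Suppose that the reward is $r_x(s,a,s')$, that (B) still holds, and that changing the mark of age $t$ changes the reward by at most $M'_t$, where $\sum_tM'_t<\infty$. Infinite histories are again handled by limits. With $\eta'=\sum_{t>T}M'_t$, the right side of \eqref{eq:step} becomes $h\eta+\eta'$. Both theorems therefore hold with $\eta+(1-\gamma)\eta'$ in place of $\eta$. The threshold in Theorem~\ref{thm:pi} becomes $2h^3\eta+2h^2\eta'$. This is at most half of the threshold $4(2-\gamma)h^3\eta+2(1+\gamma^2)(2-\gamma)h^3\eta'$ in \citet[Section 7]{AED}.

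\paragraph{A weaker reading of (A2) and (A3).}
One might assume these bounds only for deleting an event, that is, for replacing a mark by $0$. An arbitrary change of mark is a deletion followed by an insertion, so \eqref{eq:step} then holds with $2\eta$ in place of $\eta$, and likewise for $\eta'$. Each of our bounds gains a factor of at least $2$ over the original, so the original statements follow under this reading too.

\section{Related Work}
\label{sec:related}

The model, the algorithm and the original forms of both theorems are due to \citet{AED}. They obtain existence from a textbook theorem. They prove their simulation lemma (their Lemma 3) by interpolating between two MDPs through an infinite sequence of others, and they control the dependence of values on the tail by a separate recursion (their Lemma 4 and Corollary 5). Lemma~\ref{lem:tail} takes the place of all three statements.

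Their approach belongs to a long line of work on approximate models, including \citet{Whitt}, the simulation lemma of \citet{KS}, and approximate state abstraction \citep{Abel}. The shortest earlier route we know to their theorem treats the window as an approximate information state in the sense of \citet{AIS}. One solves the Bellman equation of the truncated model, compares its solution with $V^*$, and compares it again with the true value of its greedy policy. \citet[Section 3.5]{LP} likewise apply their tight simulation lemma twice. Our proof removes the second control problem and one of the two comparisons, which is why the factor $2$ disappears. In exchange, it uses (S2) on uncountable spaces, and its policy is defined from $V^*$. It proves existence, and does not improve the guarantee for the policy computed from a truncated model.

Optimistic values for aggregated states appear in bounded-parameter MDPs \citep{GLD} and in optimistic learning \citep{Dong}, and \citet{Hutter} compares values across the histories in one class. Lemma~\ref{lem:tail} is also an approximate form of the principle, familiar from Perron's method, that a supremum of subsolutions is a subsolution. We have not found its use of the best state of each class, in place of an approximate model, in earlier work.

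The remaining ingredients are classical. The contraction argument goes back to \citet{Blackwell}. Identity \eqref{eq:tel} is the telescoping behind the performance difference lemma \citep{KL}. The end of the proof of Theorem~\ref{thm:pi} is the standard estimate for approximate policy improvement \citep[Section 6.2]{BT}. The policy in Appendix~\ref{app:borel} is of certainty-equivalent type, a class studied for partially observed systems by \citet{Bozkurt}.

\section{Outlook}

Lemma~\ref{lem:tail} does not use the sequential structure of the tail. It applies to any MDP with states $(w,y)$ for which \eqref{eq:step} holds, so it may be useful for summaries of the past other than a sliding window. We have not determined whether the factor $(1-\gamma)^{-3}$ in Theorem~\ref{thm:pi} is necessary for arbitrary $\mu_1$ and $\mu_2$.

\appendix

\section{A Borel Policy}
\label{app:borel}

\citet{AED} do not specify a measurability class for $\pi^{(T)}$. Ours is universally measurable. If a Borel policy is required, one can use the empty tail in place of the most favorable one, which gives exactly their constant. Let $\tau_nz=(s,x_{0:n},0,0,\dots)$.

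\begin{proposition}
The Borel window policy $\pi=\pi^*\circ\tau_T$ satisfies $V^\pi\ge V^*-2h^2\eta_T$.
\end{proposition}

\begin{proof}
Put $v_n=V^*\circ\tau_n$. An outcome that leads from $z$ to $z'$ leads from $\tau_nz$ to $\tau_{n+1}z'$. Hence
\begin{equation}
v_n(z)=\max_{a\in\A}\int\big[r(s,a,s')+\gamma v_{n+1}(z')\big]\,dP_{\tau_nz,a},
\label{eq:vn}
\end{equation}
and $\pi^*(\tau_nz)$ attains the maximum. Let $D_n=\|V^*-v_n\|_\infty$ and $e_n=\|v_{n+1}-v_n\|_\infty$. We have $\TV(P_{z,a},P_{\tau_nz,a})\le\eta_n$ and $\TV(P_{\tau_{n+1}z,a},P_{\tau_nz,a})\le\eta_n-\eta_{n+1}$. Comparing \eqref{eq:vn} with $V^*=\T V^*$, and with \eqref{eq:vn} for $n+1$, gives
\[
D_n\le h\eta_n+\gamma D_{n+1},\qquad e_n\le h(\eta_n-\eta_{n+1})+\gamma e_{n+1}.
\]
The bounded sequence $F_n=(1-\gamma)D_n+\gamma e_n-h\eta_n$ thus satisfies $F_n\le\gamma F_{n+1}$, so $F_T\le0$. Equation \eqref{eq:vn} for $n=T$ also gives $v_T(z)\le q_{v_T}(z,\pi(z))+h\eta_T+\gamma e_T$. By \eqref{eq:tel},
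\[
V^*-V^\pi\le D_T+h(h\eta_T+\gamma e_T)=2h^2\eta_T+hF_T\le2h^2\eta_T.\qedhere
\]
\end{proof}

This proof only deletes events, so it holds with the same constant under the weaker reading in Section~\ref{sec:remarks}.

\section{Sharpness of the Constant}
\label{app:sharp}

Fix $T$, $\gamma$, an integer $K\ge2$ and $m\in(0,1)$. Let $\cS=\{0,1\}$ and $\A=\X=\{0,\dots,K-1\}$, and let the marks be independent and uniform. State $0$ is absorbing. From state $1$, the agent falls to $0$ with probability $m$ if $a\ne x_{T+1}$, and with probability $0$ otherwise. The reward is $r(s,a,s')=s'$. The assumptions hold with $N_t=0$ and $M_t=m\mathbf 1_{\{t\le T+1\}}$, so $\eta_T=m$. An arbitrarily small summable increase of these numbers makes the inequalities in (A2) and (A3) strict. Playing $a=x_{T+1}$ shows that $V^*(1,x)=h$.

Start in state $1$ with $x_{0:T+1}$ independent and uniform, and fix a window policy. Let $B_n$ be the event that the action it prescribes for state $1$ at time $n$ differs from the mark that then has age $T+1$. That action and all of $B_{n+1},B_{n+2},\dots$ are determined by later marks. The events $B_n$ are therefore independent, each with probability $1-1/K$. With $p=m(1-1/K)$, the loss averaged over the initial history is
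\[
h-\sum_{n\ge0}\gamma^n(1-p)^{n+1}=\frac{p}{(1-\gamma)(1-\gamma+\gamma p)}.
\]
Some initial history has at least this loss. Its ratio to $h^2\eta_T$ tends to $1$ as $m\to0$ and $K\to\infty$.

\begin{thebibliography}{99}

\bibitem[Abel et al.(2016)]{Abel}
D.~Abel, D.~E. Hershkowitz and M.~L. Littman. Near optimal behavior via approximate state abstraction. \emph{ICML}, 2016. arXiv:1701.04113.

\bibitem[Ayyagari et al.(2023)]{AED}
R.~S. Ayyagari, R.~R. Eega and A.~Dukkipati. Reinforcement learning under external influence: Guarantees, algorithms, and sample complexity. arXiv:2305.16056, first posted 2023. References are to the revised version with this title.

\bibitem[Bertsekas and Shreve(1978)]{BS}
D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.

\bibitem[Bertsekas and Tsitsiklis(1996)]{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

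\bibitem[Blackwell(1965)]{Blackwell}
D.~Blackwell. Discounted dynamic programming. \emph{Ann. Math. Statist.}, 36:226--235, 1965.

\bibitem[Bozkurt et al.(2026)]{Bozkurt}
B.~Bozkurt, A.~Mahajan, A.~Nayyar and Y.~Ouyang. Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814, 2026.

\bibitem[Brown and Purves(1973)]{BP}
L.~D. Brown and R.~Purves. Measurable selections of extrema. \emph{Ann. Statist.}, 1:902--912, 1973.

\bibitem[Dong et al.(2019)]{Dong}
S.~Dong, B.~Van Roy and Z.~Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

\bibitem[Givan et al.(2000)]{GLD}
R.~Givan, S.~Leach and T.~Dean. Bounded-parameter Markov decision processes. \emph{Artificial Intelligence}, 122:71--109, 2000.

\bibitem[Himmelberg et al.(1976)]{HPV}
C.~J. Himmelberg, T.~Parthasarathy and F.~S. Van Vleck. Optimal plans for dynamic programming problems. \emph{Math. Oper. Res.}, 1:390--394, 1976.

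\bibitem[Hutter(2014)]{Hutter}
M.~Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

\bibitem[Kakade and Langford(2002)]{KL}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem[Kearns and Singh(2002)]{KS}
M.~Kearns and S.~Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Lobel and Parr(2024)]{LP}
S.~Lobel and R.~Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

\bibitem[Subramanian et al.(2022)]{AIS}
J.~Subramanian, A.~Sinha, R.~Seraj and A.~Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. \emph{J. Mach. Learn. Res.}, 23(12):1--83, 2022.

\bibitem[Whitt(1978)]{Whitt}
W.~Whitt. Approximations of dynamic programs, I. \emph{Math. Oper. Res.}, 3:231--243, 1978.

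\end{thebibliography}

\end{document}
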